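# SOLVING QUADRATIC PROGRAMS BY RESCALING AN EXACT PENALTY FUNCTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a method that finds, in exact arithmetic, the solution of a feasible strictly convex quadratic program with $m$ inequality constraints. It needs no starting point, and it assumes linear independence only of the constraints active at the solution. A step is the solution of one linear system. When all constraint gradients are independent, the number of steps is $O(m\log\kappa+m^{5/4}\sqrt{\log m\log\kappa})$, where $\kappa\ge m$ is a condition number of the two matrices of the problem. This bound does not involve the right-hand side or the linear cost. It improves the order $m^{3/2}\log\kappa$ obtained from path following with variable fixing. For dependent gradients there is one further term, logarithmic in a ratio that measures near-degeneracy at the solution.

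AMS (MOS) Subject Classifications: 90C20, 90C33, 90C60

Key Words: Quadratic programming, exact penalty function, finite termination, multiplicative weights

## SIGNIFICANCE AND EXPLANATION

Solving a quadratic program exactly means deciding which constraints are active. This is slow when the multipliers and slacks have many different orders of magnitude, because each order of magnitude has to be examined in turn. We show that one which contains few constraints can be examined cheaply. For independent constraints, the total number of linear systems is then not much larger than the number of constraints times the logarithm of a condition number.

## 1. INTRODUCTION

The subject of this paper is the problem

$$\min\ \tfrac12x^TMx-c^Tx\qquad\text{s.t.}\quad Ax\le b, \tag{QP}$$

in which $M$ is symmetric positive definite of order $n$ and $A$ has $m\ge2$ nonzero rows $a_i^T$. We scale the constraints so that $a_i^TM^{-1}a_i=1/m$, and we put

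$$Q=AM^{-1}A^T,\qquad \kappa=\max_I\|Q_{II}^{-1}\|.$$

The maximum is over the nonempty index sets $I$ whose gradients $a_i$ are linearly independent. Thus $\kappa\ge m$. If $A$ has full row rank, then $\kappa$ is at most $m$ times the condition number of the unscaled matrix $AM^{-1}A^T$.

Han [7] combined gradient projection with a line search on the exact penalty function

$$P(x,\alpha)=\tfrac12x^TMx-c^Tx+\alpha\|(Ax-b)_+\|. \tag{1.1}$$

His main result [7, Theorem 4.14] is finite termination from an arbitrary point when (QP) is *regular*, that is, feasible with independent active gradients at every feasible point. The proof gives no bound on the number of steps, although his experiments usually needed fewer than $m$ linear systems. The dual method of Goldfarb and Idnani [5] is finite without regularity, but its general bound comes from counting active sets and is exponential.

Path-following methods [9] gain a fixed factor in accuracy in $O(\sqrt m)$ steps. The accuracy needed to identify the solution depends on $b$ and $c$, and it can be arbitrarily high for fixed $M$ and $A$. Granot and Skorin-Kapov [6] removed this dependence by extending the variable fixing of Tardos [14] to strictly convex quadratic programs. Cui, Li and Miao [3] also removed the dependence on the quadratic coefficients in the separable case. For linear programs, layered least squares methods take $O(m^{3.5})$ steps [15], or $O(m^{2.5}\log m)$ steps [4], times the logarithm of a condition number of the matrix. Linear programming is now also known to be strongly polynomial, with a large exponent; see [10] for an account of this result of OpenAI and for an improvement of it.

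For (QP) with independent rows, fixing one variable after each run of a path-following method costs $O(m^{3/2}\log\kappa)$ steps. We know of no smaller earlier bound that is independent of $b$ and $c$ and logarithmic in $\kappa$. For such problems, which include all those with only nonnegativity constraints, we prove the bound

$$O\big(m\log\kappa+m^{5/4}\sqrt{\log m\,\log\kappa}\,\big). \tag{1.2}$$

It is always $O(m^{5/4}\log\kappa)$, and it is $O(m\log\kappa)$ when $\log\kappa\ge\sqrt m\log m$. Theorem 4.5 also treats dependent rows, provided that the gradients active *at the solution* are independent. It therefore covers every regular problem. In that case the bound has an additional term that depends on $b$ and $c$.

Our method is not Han's iteration. It retains his equality constrained subproblems, but it changes the norm in (1.1) instead of minimizing (1.1) for a fixed norm. With the norm $\max_i|v_i|/p_i$, the penalty is exact once $\alpha$ exceeds $p^Tu^*$, where $u^*$ is the multiplier vector [8]. The dual problem has a similar threshold $r^Tw^*$, where $w^*$ is the optimal slack vector. We drive the sum of these two unknown thresholds down while keeping every product $p_ir_i$ at least one. The main new fact is Theorem 4.2: if only $k$ multipliers and slacks are significant, this takes a number of steps that is polynomial in $k$ and only logarithmic in $m$ and $\kappa$.

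Several ingredients are borrowed. The short iteration below is the path-following iteration of [9], homogenized in the spirit of [1]. The long iteration starts from the affine scaling direction of [13]. Mądry [11] raised the weights of rapidly changing coordinates in an interior method. The comparison of a product of $k$ weights with the sum of all weights is Clarkson's [2]. Guessing an active set by comparing complementary quantities follows Ye [16], and Lemma 3.4 is an error bound of the familiar type in [12].

Section 2 states the method. Section 3 analyzes single iterations, Section 4 counts the steps, and Section 5 comments on the scope of the count.

## 2. THE METHOD

Products and quotients of vectors are componentwise, $e$ is a vector of ones, and $\|\cdot\|$ is the Euclidean or spectral norm. Put $q=b-AM^{-1}c$. The point $x=M^{-1}(c-A^Tu)$ has slack $w=Qu+q$, so the Karush-Kuhn-Tucker conditions read

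$$w=Qu+q,\qquad u\ge0,\quad w\ge0,\quad u^Tw=0. \tag{2.1}$$

Because $Q$ has trace one, $\|Q\|\le1$. We call an index set *independent* if its gradients are independent. The *basic pair* of such a set $I$ is the solution of $w=Qu+q$ with $w_I=0$ and $u_i=0$ for $i\notin I$. It corresponds to minimizing the objective subject to $A_Ix=b_I$.

A *step* is the solution, for one right-hand side, of a linear system whose matrix is a principal submatrix of $Q$ plus a nonnegative diagonal matrix.

We apply two kinds of iteration to (2.1) and to smaller problems of the same form. In their description, $Q$ is any positive semidefinite matrix of order at most $d$, and $q\ne0$. Both kinds maintain vectors $p,r>0$, starting from $p=r=e$. We write

$$\omega=pr,\qquad W=e^T\omega,$$

and we call $\{i\mid p_i<r_i\}$ the current *guess*.

Given a vector $h$, consider the system

$$z=Qv+\tau q,\qquad pv+rz=h. \tag{2.2}$$

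Its solution is affine in $\tau$. The *direction* for $h$ is the solution $(v,z)$ at the largest $\tau$ with $v^Tz=0$. Finding it takes two steps and the solution of a scalar quadratic equation.

**Short iteration.** A scalar $\mu$, initially 1, is also kept. Set $\bar\mu=(1+\frac1{4\sqrt d})\mu$, compute the direction for $h=\bar\mu e-\omega$, and set

$$\bar p=p+z,\qquad \bar r=r+v.$$

**Long iteration.** This has parameters $k\in\{1,\dots,d\}$ and $\Lambda\ge4d$. Set $\eta=1/(8k)$, compute the direction for $h=2\eta\omega$, and set

$$y_i=\frac12\Big(\frac{v_i}{r_i}-\frac{z_i}{p_i}\Big),\qquad s_i=\sqrt{1+2y_i^2},\qquad \bar p=p(s-y),\qquad \bar r=r(s+y). \tag{2.3}$$

Then *clip* the result. Put $K=\Lambda^{11}$ and $\bar\omega=\bar p\bar r$. Whenever the larger of $\bar p_i,\bar r_i$ exceeds $K\sqrt{\bar\omega_i}$, replace it by $K\sqrt{\bar\omega_i}$ and replace the smaller by $\sqrt{\bar\omega_i}/K$. A *long run* repeats this iteration until $W\ge d^2\Lambda^{3/k}$.

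The following procedure solves the problem that has only the constraints of a nonempty independent set $F$. It keeps a set $B$ of constraints known to be active and a set $U$ of undecided ones.

**Procedure for $F$.**

1. Set $d=|F|$, $\gamma=\operatorname{trace}Q_{FF}^{-1}$ and $\Lambda=4d\gamma$. Let $\bar k$ be the largest power of two not exceeding
$$\min\{d,\ d^{1/4}(\log\Lambda/\log2d)^{1/2}\}.$$
Set $B=\emptyset$ and $U=F$.

2. Define the *reduced problem* by
$$\tilde Q=Q_{UU}-Q_{UB}Q_{BB}^{-1}Q_{BU},\qquad \tilde q=q_U-Q_{UB}Q_{BB}^{-1}q_B .$$
If $U=\emptyset$ or $\tilde q=0$, return the basic pair of $B$. Otherwise divide $\tilde q$ by $\Delta=\|\tilde q\|$.

3. On the reduced problem make long runs with $k=1,2,4,\dots,\bar k$, and then a run of short iterations. Each run starts from $p=r=e$. After every iteration compute the basic pair $(u,w)$ of the guess in the reduced problem. Go to 4 as soon as the negative part of $(u,w)$ has norm at most $\Lambda^{-3}$.

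4. Move from $U$ to $B$ every $i$ with $u_i>\frac12\Lambda^{-2}$. Delete from $U$ every $i$ with $w_i>\frac12\Lambda^{-2}$. Go to 2.

One pass through 2–4 is a *stage*. The matrix $\tilde Q$ is never formed, since a system involving it is solved by restoring the rows and columns of $B$. Each iteration, together with its test, takes three steps.

If all rows of $A$ are independent, the method is this procedure with $F=\{1,\dots,m\}$. Otherwise it performs the following rounds for $j=0,1,2,\dots$

(a) Continue a single run of short iterations on (2.1), with $d=m$, until $2^j$ iterations have been made in all.

(b) If the guess is dependent, go to the next round. Otherwise compute its basic pair $(u,w)$ and list the constraints by increasing $w_i$. Let $F$ be the longest independent initial segment of the list, and apply the procedure to $F$. Stop if the resulting point satisfies $Ax\le b$. Abandon (b) if it has not finished within $2^j$ steps.

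Independence is tested by adding one index at a time and checking that the Schur complement is positive. This takes at most $\operatorname{rank}A+1$ steps. No starting point is used anywhere, so the bounds below hold whatever estimate of the solution is available.

## 3. BASIC PROPERTIES

Throughout this section, $Q$ is positive semidefinite of order at most $d$, $q\neq0$, and $(u^*,w^*)$ is a solution of (2.1). Define

$$\zeta=u^*+w^*,\qquad \psi=pu^*+rw^*,\qquad \Psi=e^T\psi .$$

These quantities appear only in the analysis. A bar denotes the value after one iteration. We begin with the inequality on which both iterations rely.

**Lemma 3.1:** For all $p,r>0$ and all $h$, the direction $(v,z)$ exists and satisfies

$$z^Tu^*+v^Tw^*\le0. \tag{3.1}$$

*Proof:* System (2.2) reduces to $(Q+\operatorname{diag}(p/r))v=h/r-\tau q$, whose matrix is positive definite. Let $g(\tau)=v^Tz$. The derivative $(v',z')$ with respect to $\tau$ satisfies $z'=-(p/r)v'$, and $v'\ne0$ because $q\ne0$. Hence $g$ is a quadratic with negative leading coefficient. Also $g(0)=v^TQv\ge0$, so $g$ has a largest root $\tau_0\ge0$.

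For $\tau>\tau_0$ we have $z-\tau w^*=Q(v-\tau u^*)$, and therefore

$$0\le(v-\tau u^*)^T(z-\tau w^*)=g(\tau)-\tau(z^Tu^*+v^Tw^*).$$

Here $g(\tau)<0$ and $\tau>0$, so $z^Tu^*+v^Tw^*<0$. Letting $\tau$ decrease to $\tau_0$ gives (3.1). ∎

**Lemma 3.2:** In a run of short iterations, $p$ and $r$ stay positive, $\|\omega-\mu e\|\le\mu/4$, and $\Psi$ does not increase.

*Proof:* The first two statements hold initially. Suppose they hold before an iteration. Then $\|h\|\le\mu/2$ and $\omega_i\ge3\mu/4$. From $h_i^2=(p_iv_i+r_iz_i)^2\ge4\omega_iv_iz_i$ and $v^Tz=0$ we get

$$\sum_i|v_iz_i|=2\sum_i(v_iz_i)_+\le\frac{2\|h\|^2}{3\mu}\le\frac\mu6 .$$

Since $\bar\omega=\bar\mu e+vz$, the norm bound is preserved and $\bar p_i\bar r_i>0$. Moreover $\bar p_i/p_i+\bar r_i/r_i=1+\bar\mu/\omega_i>0$, so both factors are positive. Finally, $\bar\Psi\le\Psi$ by (3.1). ∎

A long iteration may increase $\Psi$. The next lemma ties any such increase to the growth of the weights $\omega_i$, whose sum grows slowly.

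**Lemma 3.3:** A long iteration keeps $p$ and $r$ positive, and

$$\bar\omega_i=(1+y_i^2)\,\omega_i,\qquad \bar W=(1+\eta^2)W, \tag{3.2}$$

$$\bar\Psi\le\sum_i(s_i-\eta)\psi_i+\frac1K\sum_i\zeta_i\sqrt{\bar\omega_i}. \tag{3.3}$$

Throughout a long run, $\omega_i\ge1$ and $\max(p_i,r_i)\le K\sqrt{\omega_i}$.

*Proof:* Positivity follows from $s_i>|y_i|$. The first identity follows from $s_i^2-y_i^2=1+y_i^2$, since clipping preserves products.

Equation (2.2) gives $v_i/r_i+z_i/p_i=2\eta$. Hence $v_i=r_i(\eta+y_i)$ and $z_i=p_i(\eta-y_i)$. The condition $v^Tz=0$ becomes $\sum_i\omega_iy_i^2=\eta^2W$, which proves the second identity.

Before clipping we have

$$\bar p_i=z_i+(s_i-\eta)p_i,\qquad \bar r_i=v_i+(s_i-\eta)r_i .$$

By (3.1), the value of $\bar\Psi$ at this point is at most $\sum_i(s_i-\eta)\psi_i$. Clipping at $i$ lowers one of $\bar p_i,\bar r_i$ and raises the other by at most $\sqrt{\bar\omega_i}/K$. This gives (3.3). The last statement follows from (3.2) and the clipping rule. ∎

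We measure the error of an index set $I$ by

$$\xi(I)=\Big(\sum_{i\in I}(w_i^*)^2+\sum_{i\notin I}(u_i^*)^2\Big)^{1/2}.$$

If $I$ is the guess, then $r_i\ge\sqrt{\omega_i}$ for $i\in I$, and $p_i\ge\sqrt{\omega_i}$ for $i\notin I$. Consequently

$$\xi(I)\le\Psi\big/\min_i\sqrt{\omega_i}. \tag{3.4}$$

**Lemma 3.4:** Let the eigenvalues of $Q$ lie in $[1/\gamma,1]$. Let $(u,w)$ be the basic pair of a set $I$, let $\nu$ be the norm of its negative part, and let $E=\|(u-u^*,w-w^*)\|$. Then

$$\nu\le E\le2\gamma\min\{\nu,\xi(I)\}.$$

*Proof:* We have $\nu\le E$ because $(u^*,w^*)\ge0$. We have $\xi(I)\le E$ because the corresponding components of $(u,w)$ vanish. Since $w-w^*=Q(u-u^*)$,

$$\frac{E^2}{2\gamma}\le\frac{\|u-u^*\|^2}{\gamma}\le(u-u^*)^T(w-w^*)=-\sum_{i\in I}u_iw_i^*-\sum_{i\notin I}w_iu_i^*\le\nu\,\xi(I).$$

Bounding either factor on the right by $E$ finishes the proof. ∎

## 4. FINITE CONVERGENCE

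The argument has three parts. First, a stage is cheap if few components of $\zeta$ are significant in it. Second, a component can be significant in only a bounded number of stages, so expensive stages are rare. Third, when the rows of $A$ are dependent, the short iterations isolate an independent set that contains the active constraints.

In Lemma 4.1 and Theorem 4.2 we consider one stage. There $(u^*,w^*)$ and $\zeta$ refer to the reduced problem, normalized so that $\|\tilde q\|=1$.

The matrix $\tilde Q^{-1}$ is a principal submatrix of the inverse of a principal submatrix of $Q_{FF}$. The eigenvalues of $\tilde Q$ therefore lie in $[1/\gamma,1]$. In particular, the reduced problem has a unique solution, $\gamma\ge1$, and $\Lambda\ge4d$.

**Lemma 4.1:** The following statements hold in every stage.

(a) $1\le e^T\zeta\le\Lambda$ and $\max_i\zeta_i>\Lambda^{-1}$.

(b) A guess $I$ with $\xi(I)\le\Lambda^{-4}$ passes the test in 3. A run of short iterations produces such a guess within $O(\sqrt d\log\Lambda)$ steps.

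(c) Indices moved to $B$ in 4 have $w_i^*=0$, deleted indices have $u_i^*=0$, and the remaining indices have $\zeta_i\le\Lambda^{-2}$.

*Proof:* (a) Lemma 3.4 with $I=\emptyset$, whose basic pair is $(0,\tilde q)$, gives $\|\zeta\|\le2\gamma+1$. Hence $e^T\zeta\le3\gamma\sqrt d\le\Lambda$. Also $1=\|w^*-\tilde Qu^*\|\le e^T\zeta\le d\max_i\zeta_i$.

(b) Lemma 3.4 gives $\nu\le2\gamma\Lambda^{-4}\le\Lambda^{-3}$. In a run of short iterations, (a), Lemma 3.2 and (3.4) give $\xi(I)\le\Lambda/\sqrt{3\mu/4}$. This is at most $\Lambda^{-4}$ once $\mu\ge2\Lambda^{10}$.

(c) When the test is passed, $E\le2\gamma\Lambda^{-3}\le\frac12\Lambda^{-2}$. Thus $u_i>\frac12\Lambda^{-2}$ forces $u_i^*>0$, and hence $w_i^*=0$. The case $w_i>\frac12\Lambda^{-2}$ is symmetric. For any other index, $u_i^*$ and $w_i^*$ are both at most $\Lambda^{-2}$, and one of them is zero. ∎

Call $S=\{i\in U\mid\zeta_i>\Lambda^{-22}\}$ the *significant set* of the stage. It is nonempty by Lemma 4.1(a).

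**Theorem 4.2:** A long run takes $O(k^2\log2d+k\log\Lambda)$ steps. If $|S|\le k$, one of its guesses passes the test in 3.

*Proof:* After $t$ iterations, $W=W_0(1+\eta^2)^t$, where $1\le W_0\le d$. The run ends when $W\ge d^2\Lambda^{3/k}$, and $\eta^{-2}=64k^2$. This proves the first assertion. It also shows that, throughout the run,

$$W\le\tfrac{65}{64}d^2\Lambda^3\le\Lambda^5,\qquad\text{so that}\qquad\sqrt{\omega_i}\le\Lambda^3 .$$

Suppose that $|S|\le k$ and that no guess passes. By (3.4) and Lemma 4.1(b), we then have $\Psi>\Lambda^{-4}$ after every iteration. This also holds initially, by Lemma 4.1(a).

Consider one iteration. For $i\notin S$, Lemma 3.3 gives

$$s_i\psi_i\le\sqrt{2(1+y_i^2)}\;K\sqrt{\omega_i}\,\zeta_i=\sqrt2\,K\sqrt{\bar\omega_i}\,\zeta_i\le\sqrt2\,\Lambda^{-8}.$$

These terms sum to at most $\Lambda^{-7}$. The last term of (3.3) is at most $\Lambda^{-11}\cdot\Lambda\cdot\Lambda^3=\Lambda^{-7}$. Since $\eta/2\ge1/(16d)\ge1/(4\Lambda)$ and $\Lambda\ge4$,

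$$2\Lambda^{-7}\le\tfrac\eta2\Lambda^{-4}\le\tfrac\eta2\Psi .$$

For $i\in S$ we have $s_i\le1+y_i^2\le G$, where

$$G=\prod_{i\in S}(1+y_i^2)=\prod_{i\in S}\frac{\bar\omega_i}{\omega_i}\ge1 .$$

Substitution in (3.3) yields

$$\bar\Psi\le\big(G-\tfrac\eta2\big)\Psi\le\big(1-\tfrac\eta2\big)G^2\,\Psi. \tag{4.1}$$

The second inequality is an equality at $G=1$. For $G\ge1$ its right side has the larger derivative in $G$, because $2-\eta\ge1$.

We now multiply (4.1) over all $t$ iterations of the run. The factors $G$ telescope to $\prod_{i\in S}\omega_i\le W^k$. Because $\eta/2=4k\eta^2$,

$$\big(1-\tfrac\eta2\big)^t\le\exp(-4k\eta^2t)\le(1+\eta^2)^{-4kt}=(W_0/W)^{4k}.$$

The initial value of $\Psi$ is at most $\Lambda$. Hence, at the end of the run,

$$\Psi\le\Lambda\,(d/W)^{4k}\,W^{2k}=\Lambda\,(d^2/W)^{2k}\le\Lambda^{-5}.$$

This contradicts $\Psi>\Lambda^{-4}$. ∎

**Theorem 4.3:** For a nonempty independent set $F$ of size $d$, the procedure returns the solution of the problem with constraints $F$ in

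$$O\big(d\log\kappa+d^{5/4}\sqrt{\log2d\,\log\kappa}\,\big)$$

steps.

*Proof:* Now let $(u^*,w^*)$ be the solution of the problem with constraints $F$, without normalization, and let $\zeta=u^*+w^*$.

We claim that $w_i^*=0$ on $B$ and $u_i^*=0$ on $F\setminus(B\cup U)$ at all times. This is true initially. If it is true before a stage, elimination of $u_B^*$ shows that $(u_U^*,w_U^*)/\Delta$ solves the normalized reduced problem. Lemma 4.1(c) then shows that it is true after the stage.

If the procedure stops with $\tilde q=0$, then $(u_U^*)^T\tilde Qu_U^*=0$, so $u_U^*=0$. In either stopping case, therefore, the basic pair of $B$ is the solution.

Index the stages by $j$, and let $Z_j$ be the largest $\zeta_i$ with $i\in U_j$. Lemma 4.1 gives

$$\Delta_j/\Lambda<Z_j\le\Lambda\Delta_j,\qquad Z_{j+1}\le\Lambda^{-2}\Delta_j<Z_j/\Lambda .$$

Every stage thus removes at least one index from $U$. If $i\in S_j$, then $\zeta_i>\Lambda^{-22}\Delta_j\ge\Lambda^{-23}Z_j$, so $i$ is no longer in $U$ at stage $j+23$. It follows that

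$$\sum_j|S_j|\le23\,d. \tag{4.2}$$

Consider a stage with $\sigma=|S_j|\ge1$. By Theorem 4.2, all its long runs have $k\le\min(2\sigma,\bar k)$. Their costs grow geometrically in $k$ and sum to

$$O\big(\sigma(\bar k\log2d+\log\Lambda)\big).$$

The short run is reached only if $\sigma>\bar k$. In that case its cost is

$$O(\sqrt d\log\Lambda)=O\big(\sigma\sqrt d\log\Lambda/\bar k\big).$$

By the choice of $\bar k$, the whole stage costs

$$O\Big(\sigma\big(\log\Lambda+d^{1/4}\sqrt{\log2d\,\log\Lambda}\,\big)\Big).$$

Sum this over the stages using (4.2), and add $d$ steps for computing $\gamma$. Finally, $\gamma\le d\kappa$ and $d\le m\le\kappa$ give $\Lambda\le4\kappa^3$, so $\log\Lambda=O(\log\kappa)$. ∎

We turn to dependent rows. Assume that (QP) is feasible and that the constraints active at its solution $x^*$ are independent. Then (2.1) has a unique solution $(u^*,w^*)$. Put

$$R=e^T(u^*+w^*),$$

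and let $\delta$ be the largest number for which $H=\{i\mid w_i^*<\delta\}$ is independent.

Since the full set of rows is dependent, $\delta$ is one of the positive slacks $w_i^*$. Hence $0<\delta\le R$. Also $q\ne0$, for otherwise $u=w=0$ would solve (2.1) and every constraint would be active. Observe that $\delta$ is not made small by a small multiplier, nor by small slacks that belong to an independent set.

**Lemma 4.4:** Under these assumptions there is a number $t_0=O(\sqrt m\log(\kappa R/\delta))$ with the following property. In every round with $2^j\ge t_0$, the guess is independent, and the set $F$ defined in (b) contains all constraints active at $x^*$.

*Proof:* By Lemma 3.2 and (3.4), the guess $I$ satisfies $\xi(I)\le R/\sqrt{3\mu/4}$. Choose $t_0$ so that this bound is less than $\delta/(4\kappa)$ after $t_0$ or more iterations.

Then $w_i^*<\delta$ for every $i\in I$. Hence $I\subseteq H$, and $I$ is independent. Let $(u,w)$ be its basic pair. Both $u$ and $u^*$ vanish outside $H$, and $(u_H^*,w_H^*)$ solves the problem with constraints $H$.

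Apply Lemma 3.4 to that problem with $\gamma=\kappa$; its proof does not use $q\neq0$. Together with $\|Q\|\le1$, it gives

$$\|w-w^*\|\le\|u-u^*\|\le2\kappa\,\xi(I)<\delta/2 .$$

If $H$ is empty, then $u=u^*=0$ and the same conclusion is immediate.

The set $\{i\mid w_i<\delta/2\}$ therefore contains every active constraint and is contained in $H$. It is an independent initial segment of the list in (b), so it is contained in $F$. ∎

These results combine to give the main theorem.

**Theorem 4.5:** Let $M$ be positive definite, let (QP) be feasible, and let the gradients of the constraints active at its solution be linearly independent. Then the method stops with the exact solution and its multipliers.

(i) If $A$ has full row rank, then for all $b$ and $c$ the number of steps is

$$O\big(m\log\kappa+m^{5/4}\sqrt{\log m\,\log\kappa}\,\big).$$

(ii) If $A$ has rank $\rho<m$, the number of steps is

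$$O\Big(\rho\log\kappa+\rho^{5/4}\sqrt{\log2\rho\,\log\kappa}+\sqrt m\,\log\frac{\kappa R}{\delta}\Big).$$

The implied constants are absolute. In particular, the theorem applies to every problem that is regular in the sense of [7].

*Proof:* Part (i) is Theorem 4.3, since the initial test of independence adds at most $m+1$ steps.

For (ii), a point at which the method stops is feasible for (QP) and optimal for a relaxation of (QP). It is therefore $x^*$, and its multipliers are $u^*$.

Since $|F|\le\rho$, Theorem 4.3 shows that part (b) of any round needs at most

$$N=O\big(\rho\log\kappa+\rho^{5/4}\sqrt{\log2\rho\,\log\kappa}\,\big)$$

steps, including the tests of independence. Take the first round with $2^j\ge\max(t_0,N)$. In this round (b) is not abandoned, and $F$ contains the active constraints by Lemma 4.4. The solution for $F$ is then $x^*$, so the method stops in this round if it has not stopped earlier. Round $j$ costs $O(2^j)$ steps, and the total is $O(t_0+N)$. ∎

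## 5. COMPUTATIONAL REMARKS

Once $Q$ and $q$ are formed, the work per step apart from the linear system is $O(1)$ products with $Q$ and $O(m\log m)$ scalar operations, including square roots. The theorem counts linear systems in exact arithmetic. It makes no claim about rounding errors, or about the least total number of arithmetic operations when factorizations are reused. The exponents of $\Lambda$ were chosen to keep the proofs short, and no numerical tests have been made.

If the long runs are omitted, the same analysis gives $O(m^{3/2}\log\kappa)$ in part (i). The improvement is thus due entirely to Theorem 4.2. Replacing its term $k^2\log2d$ by $k\log2d$ would reduce (1.2) to $O(m\log\kappa)$. We have not been able to do this, nor to remove the dependence on $R/\delta$ in part (ii) while keeping the exponent $5/4$.

## REFERENCES

[1] E. D. Andersen and Y. Ye, "On a homogeneous algorithm for the monotone complementarity problem", Mathematical Programming, 84, 1999, 375-399.

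[2] K. L. Clarkson, "Las Vegas algorithms for linear and integer programming when the dimension is small", Journal of the ACM, 42, 1995, 488-499.

[3] B. Cui, H. Li and X. Miao, "Extending Tardos's theorem to separable convex quadratic programming", arXiv:2610.07465, 2026.

[4] D. Dadush, S. Huiberts, B. Natura and L. A. Végh, "A scaling-invariant algorithm for linear programming whose running time depends only on the constraint matrix", Mathematical Programming, 204, 2024, 135-206.

[5] D. Goldfarb and A. Idnani, "A numerically stable dual method for solving strictly convex quadratic programs", Mathematical Programming, 27, 1983, 1-33.

[6] F. Granot and J. Skorin-Kapov, "Towards a strongly polynomial algorithm for strictly convex quadratic programs: an extension of Tardos' algorithm", Mathematical Programming, 46, 1990, 225-236.

[7] S.-P. Han, "Solving quadratic programs by an exact penalty function", Technical Summary Report 2180, Mathematics Research Center, University of Wisconsin-Madison, 1981.

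[8] S.-P. Han and O. L. Mangasarian, "Exact penalty functions in nonlinear programming", Mathematical Programming, 17, 1979, 251-269.

[9] M. Kojima, S. Mizuno and A. Yoshise, "A polynomial-time algorithm for a class of linear complementarity problems", Mathematical Programming, 44, 1989, 1-26.

[10] Y. Li, J. Tang and C. Fang, "Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations", arXiv:2612.15390, 2026.

[11] A. Mądry, "Navigating central path with electrical flows: from flows to matchings, and back", Proceedings of the 54th IEEE Symposium on Foundations of Computer Science, 2013, 253-262.

[12] R. Mathias and J.-S. Pang, "Error bounds for the linear complementarity problem with a P-matrix", Linear Algebra and its Applications, 132, 1990, 123-136.

[13] R. D. C. Monteiro, I. Adler and M. G. C. Resende, "A polynomial-time primal-dual affine scaling algorithm for linear and convex quadratic programming and its power series extension", Mathematics of Operations Research, 15, 1990, 191-214.

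[14] É. Tardos, "A strongly polynomial algorithm to solve combinatorial linear programs", Operations Research, 34, 1986, 250-256.

[15] S. A. Vavasis and Y. Ye, "A primal-dual interior point method whose running time depends only on the constraint matrix", Mathematical Programming, 74, 1996, 79-120.

[16] Y. Ye, "On the finite convergence of interior-point algorithms for linear programming", Mathematical Programming, 57, 1992, 325-335.
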